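# The Price of a Priority Ranking for Managing Low-Transmission SIS Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Motivated by the ranking that Péron et al. proposed for managing *Aedes albopictus* on the Torres Strait Islands, we ask how much extra budget a fixed ranking needs to match the optimal policy on a Susceptible-Infected-Susceptible (SIS) network. We consider $N$ islands that all start infested and recover only when managed. We assume that islands change state slowly, that management has comparable effectiveness everywhere, and that a managed island causes on average at most a fixed $\rho<1$ new infestations. Let $T=1/(1-\gamma)$ be the discount horizon and fix $\varepsilon>0$.

We show that any policy managing $b$ islands at a time can be replaced by a ranking managing $O(b\log NT)$ islands, without raising the infestation risk of any set of sites by more than $\varepsilon$. This covers the containment and eradication objectives, whether or not the species can be eliminated. For either objective, a randomized algorithm, polynomial in $N$ and $T$, finds a ranking whose risk is within $\varepsilon$ of the optimum, at the cost of a further factor $O(\sqrt{\log N})$ in budget. For polynomial horizons, the logarithmic factor is the best possible. Without the condition on $\rho$, a factor of order $N$ can be needed.

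## KEYWORDS

Markov decision process; SIS networks; Priority ranking; Resource augmentation; Duality; Invasive species

## 1 INTRODUCTION

A Markov decision process (MDP) on an SIS network with $N$ nodes has at least $2^N$ states, and its optimal policy assigns an action to each of them. Such a policy is hard to compute and hard to communicate. Recommendations to managers are therefore often reduced to simple rules [4, 12]. The simplest is a *priority ranking*: list the sites once, and always manage the highest infested sites on the list. In this paper, we determine what this simplification costs when transmission is low.

### 1.1 Case study: ranking the Torres Strait Islands

Péron et al. [12] study how to keep an invasive mosquito on 17 islands from reaching mainland Australia. Their *Neighbor* algorithm has an error bound but takes exponential time. Their *Continuous* algorithm takes polynomial time but has no error bound. Their final recommendation is a ranking of the islands.

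They observe that this ranking does not quite describe their policy: whether Banks or Jervis comes first depends on the status of a third island. This raises the question of whether any ranking can stand in for the optimal policy. Following the idea of resource augmentation [8], we measure the price of a ranking by the number of islands it must manage at once to do as well.

### 1.2 Existing approaches

The closest results concern the time to total extinction on undirected networks in continuous time. They fall into three groups.

First, Scaman et al. [13] introduced rankings in that setting as *priority planning*, and bounded the extinction time of a ranking through its cutwidth.

Second, Drakopoulos et al. [5] obtained fast extinction with a budget of the order of the network's cutwidth, plus a logarithmic term. They proved a converse for bounded-degree networks of linear cutwidth [6], extending a result for expanders [2].

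Third, Yi et al. [14] gave a polynomial-time version of the policy of [5], using recursive balanced cuts [9] and a factor $O(\log^2N)$ more budget.

These guarantees do not address the containment objective of [12], or a budget too small for extinction. In those cases a policy must choose which islands to give up and which to secure first. We compare rankings with arbitrary policies in this setting. The main new step is an inequality, linear in a policy's average occupation probabilities, that bounds its risk from below by nearly the risk of a ranking. It combines Harris duality [7] with a random clock that separates time scales.

## 2 MATERIAL AND METHODS

### 2.1 SIS-MDPs

The nodes are the islands $[N]=\{1,\dots,N\}$, with $N\ge2$, and the mainland $0$. Let $I_t$ be the set of nodes infested at time $t$. The other nodes are *clean*.

At each step the manager chooses an effectiveness $e_i\in[0,a_i]$ for each island, where $a_i>0$. The nodes then change independently, as in [12]:

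- An infested island $i$ becomes clean with probability $e_i$.
- A clean node $i$ becomes infested with probability $1-\prod_{j\in I_t}(1-p_{ji})$.

The mainland never recovers and does not transmit, and $p_{ii}=0$. Write $\bar a=\max_i a_i$, $\underline a=\min_i a_i$ and $\kappa=\bar a/\underline a$.

A policy has *budget* $b\ge1$ if it always chooses $\sum_i e_i\le b\bar a$. It may be randomized and depend on the history. This includes every way of applying light or strong management to at most $b$ islands. A *ranking with $B$ crews* fixes an order of the islands, sets $e_i=a_i$ on the first $B$ infested ones, and sets $e_i=0$ elsewhere.

We use three assumptions.

- **(A1)** $I_0=[N]$.
- **(A2)** For every island $i$, $a_i\le1/2$ and $1-\prod_j(1-p_{ji})\le1/2$.
- **(A3)** For some $\rho<1$ and every island $j$, $\sum_{i\in[N]}p_{ji}\le\rho a_j$.

Assumption (A1) is the initial state simulated in [12], and (A2) is the condition $p\le1/2$ in the notation of that paper. Assumption (A3) concerns only islands under management. Since unmanaged islands never recover, a small budget may still be unable to control the network.

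### 2.2 Objectives

Let $\gamma\in[1/2,1)$ and $T=1/(1-\gamma)$. Let $\zeta$ be an independent time with $\Pr(\zeta=t)=(1-\gamma)\gamma^t$. The *risk* of a set of nodes $A$ under a policy $\pi$ is

$$R_\pi(A)=\Pr(I_\zeta\cap A\neq\emptyset).$$

Both discounted objectives of [12] have value $r_{\max}T(1-R_\pi(A))$. For containment, $r_{\max}=1$ and $A=\{0\}$. For eradication, $r_{\max}=N$ and $A$ is one uniformly random island. So an extra risk of $\varepsilon$ is a loss of $\varepsilon r_{\max}/(1-\gamma)$ in value.

### 2.3 Profiles and zones

Let $m=\lfloor\log_2T\rfloor$. The *clock* $(K_t)$ is an independent Markov chain started at $0$. From $k<m$ it moves to $k+1$ with probability $2^{-k}$, and otherwise it stays put. Set

$$\mu_k(t)=\Pr(\zeta\ge t,\ K_t=k),\qquad M_k=\sum_t\mu_k(t).$$

The *profile* $y(\pi)$ records how often each island is clean on each time scale:

$$y_i^k(\pi)=\frac1{M_k}\sum_t\mu_k(t)\Pr{}_\pi(i\notin I_t).$$

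Note that $y^0(\pi)=0$.

For $C\subseteq U\subseteq[N]$, let $f_U(C)=\sum_{j\in U\setminus C}\sum_{i\in C}p_{ji}$, and write $f=f_{[N]}$. The *width* of an ordering of $U$ is the largest value of $f_U$ on its prefixes. The Lovász extension of $f$ is the convex function

$$\hat f(x)=\sum_{i,j\in[N]}p_{ji}(x_i-x_j)^+=\int_0^1f(\{i:x_i>\theta\})\,d\theta,\qquad x\in[0,1]^N.$$

Fix $\eta\in(0,1/4)$. The *zones* of an array $y$ with entries in $[0,1]$ and $y^0=0$ are $Z_k=\{i:y_i^k>\theta_k\}$, where $\theta_k\in[\eta,2\eta]$ minimizes $f(Z_k)$. Then $Z_0=\emptyset$, and

$$|Z_k|\le\frac1\eta\sum_iy^k_i,\qquad f(Z_k)\le\frac{\hat f(y^k)}\eta,\qquad y_i^k\le2\eta\ \text{ for } i\notin Z_k. \tag{1}$$

Once each zone is ordered, the *zone ranking* lists $Z_1$, then the new islands of $Z_2$, and so on. Islands in no zone come last.

Finally, let $n_0=(4/\eta)(b+\ln(84T/\eta))$. A set $U\subseteq[N]$ is *hard* if $|U|\ge n_0$ and $f_U(C)\ge7b\bar a$ for every $C\subseteq U$ with $\eta|U|/4\le|C|\le\eta|U|/2$.

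### 2.4 Tracing infestations backwards

All policies can be run on one probability space. For each node $i$ and step $t$, independently draw a set $\Gamma_{i,t}$ that contains each island $j$ independently with probability $p_{ji}$. If $i$ is an island and $\Gamma_{i,t}=\emptyset$, *mark* $i$ with probability $a_i/\Pr(\Gamma_{i,t}=\emptyset)$. This ratio is at most $1$ by (A2).

Management of $i$ *succeeds* if $i$ is marked and an independent coin of bias $e_i/a_i$ shows heads. We put $i\in I_{t+1}$ if $\Gamma_{i,t}$ meets $I_t$, or if $i\in I_t$ and its management does not succeed. This reproduces the transitions of Section 2.1.

Given a target $A$, set $A_\zeta=A$ and, for $t<\zeta$,

$$A_t=\{i\in A_{t+1}: i\text{ is unmarked at step }t\}\ \cup\bigcup_{i\in A_{t+1}}\Gamma_{i,t}.$$

An *exit* is a time $t\le\zeta$ at which $A_t$ contains an island outside $Z_{K_t}$. If an exit exists, let $\tau$ be the latest one, and let $J$ be the smallest such island at time $\tau$. Define

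$$G_j^k=\Pr(\text{an exit exists},\ K_\tau=k,\ J=j),\qquad |G|=\sum_{k,j}G_j^k.$$

The array $G$ depends on the zones and the target, but not on any policy. It vanishes for $j\in Z_k$, so by (1) the array $y$ that produced the zones satisfies

$$\langle G,y\rangle\le2\eta. \tag{2}$$

### 2.5 First guarantee: imitating a policy

**Proposition 1.** *Assume (A1)–(A3) and let $0<\varepsilon<1$. For every policy $\pi$ with budget $b$, there is a ranking $\sigma$ such that, with any number of crews*

$$B\ge\frac{C\kappa\,b}{(1-\rho)\varepsilon^2}\ln\frac{NT}{\varepsilon},$$

*we have $R_\sigma(A)\le R_\pi(A)+\varepsilon$ for every set of nodes $A$. Here $C$ is an absolute constant.*

*Proof.* See Appendix A. □

One ranking thus serves all targets at once. Taking $\pi$ optimal for either objective gives a ranking that loses at most $\varepsilon r_{\max}/(1-\gamma)$.

### 2.6 Second guarantee: the *Ranking* algorithm

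The ranking of Proposition 1 is built from the profile of $\pi$, which we do not know for the optimal policy. Algorithm 1 guesses a profile instead. Each guess gives either a good ranking or a direction towards the optimal profile. This is a round-or-cut scheme [3] with perceptron updates [10].

We use the following result of Agarwal et al. [1]. For fixed $c\in(0,1/2)$, there are $c'>0$ and a randomized polynomial-time algorithm that splits a weighted digraph on a set $U$ into two parts of size at least $c'|U|$. With high probability, the weight of the directed cut is at most $O_c(\sqrt{\log|U|})$ times the minimum over splits whose parts both have size at least $c|U|$. We call this algorithm Cut, take $c=\eta/4$, and write $\alpha=O_\eta(\sqrt{\log N})$ for its ratio.

**Algorithm 1** Ranking($b,\varepsilon$)

1. Set $\eta=\varepsilon/9$ and $y=0$. Repeat Lines 2–7 for $\lfloor64mN^3/\eta^2\rfloor+1$ rounds. Unspecified entries of $g$ are zero.
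2. If $\sum_iy_i^k>\max(\eta,40b\bar a2^k)$ for some $k$, set $g^k=-\mathbf 1$ and go to Line 7.
3. If $\hat f(y^k)>40b\bar a$ for some $k$, set $g^k=-\partial\hat f(y^k)/\bar a$ for any subgradient, and go to Line 7.
4. Order each zone of $y$ by recursive calls to Cut. A split $(C,U\setminus C)$ has weight $f_U(C)$ and places $C$ first. Order sets smaller than $n_0$ arbitrarily.
5. If a call on some $U\subseteq Z_k$ returns a weight above $7\alpha b\bar a$, set $g^k=-\mathbf 1_U/|U|$ and go to Line 7.
6. Simulate the backward process to obtain frequencies $\hat G$ with $\|\hat G-G\|_1\le\eta$. Store the zone ranking with score $|\hat G|$. Set $g^k=\hat G^k$ for all $k\ge1$.
7. Replace $y$ by $y+\eta g/(16N^2)$, clipping each entry to $[0,1]$.

**Output:** the stored ranking with the lowest score.

**Proposition 2.** *Assume (A1)–(A3), and fix $\varepsilon\in(0,1)$, $\rho$ and $\kappa$. For containment or eradication, let $R^*$ be the optimal risk with budget $b$. Algorithm 1 runs in expected time polynomial in the input size and $T$. With probability at least $0.99$, its output has risk at most $R^*+\varepsilon$ when given $O(b\sqrt{\log N}\log NT)$ crews.*

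*Proof.* See Appendix B. □

The algorithm never lists states. In exchange for extra crews, it offers both a polynomial running time and an error bound.

## 3 RESULTS

We now examine how far these guarantees can be improved. First, the logarithm in Proposition 1 is needed, even with identical effectiveness and $\rho\to0$.

**Proposition 3.** *Fix $a\in(0,1/2]$. For integers $h\ge1$ and $1\le b\le6^h$, there is a complete SIS network satisfying (A1)–(A3), with all $a_i=a$, $\rho=6^{-h}$, $\log N=\Theta(h)$ and $T=O(N^{3/2})$, on which the following holds for both objectives as $h\to\infty$. Some policy managing at most $b$ islands at a time has risk $o(1)$. Every ranking with at most $bh/5600$ crews has risk $1-o(1)$.*

*Proof.* See Appendix C. □

Second, Assumption (A3) cannot be dropped.

**Proposition 4.** *There are arbitrarily large networks satisfying (A1) and (A2), with $\kappa=1$ and $T\le N^4$, on which some policy managing at most four islands at a time has eradication risk at least $1/40$ below that of every ranking with at most $N/9$ crews.*

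*Proof.* See Appendix D. □

| Setting | Crews that suffice | Crews needed in the worst case |
|---|---|---|
| Best ranking, with (A3) | $O(b\log N)$ | $\Omega(b\log N)$ |
| Algorithm 1, with (A3) | $O(b\log^{3/2}N)$ | $\Omega(b\log N)$ |
| Best ranking, without (A3), $b=4$ | $N$ | $\Omega(N)$ |

**Table 1:** Crews required to come within a small fixed $\varepsilon$ of the optimal risk with budget $b$. We assume (A1), (A2), fixed $\kappa$ and $\rho$, and $T$ polynomial in $N$.

## 4 DISCUSSION

We asked what it costs to replace the optimal policy of an SIS-MDP by a list. Under our assumptions and for polynomial horizons, the worst-case cost is a factor $\Theta(\log N)$ in budget.

The two lower bounds expose different weaknesses of rankings. In Proposition 3, a ranking cannot leave a cleared area unattended for a while. In Proposition 4, it cannot move its crews to whichever area has become manageable by chance. Proposition 1 shows that, under low transmission, all such weaknesses together cost only a logarithmic factor.

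The results have limitations. The guarantees are additive and their constants are large, so they do not certify the 17-island ranking of [12]. We have run no experiments and have not checked our assumptions against the Torres Strait data. The lower bounds use asymmetric transmission.

Several questions remain. We do not treat spontaneous recovery or partly infested initial states. Proposition 4 violates (A3) by a wide margin, which leaves open the price for a fixed $\rho\ge1$. We also do not know whether efficient algorithms need the extra factor $\sqrt{\log N}$.

## A PROOF OF PROPOSITION 1

We need four lemmas. The first is a standard drift estimate of the kind used in [2, 6].

**Lemma 1.** *Consider a policy with budget $b$, a set $U\subseteq[N]$, and numbers $0\le u_1\le u_2$. Let $Y_t=|U\setminus I_t|$ and $Q_t=\sum_{j\in I_t}\sum_{i\in U\setminus I_t}p_{ji}$. Suppose that, until $Y$ first exceeds $u_2$, we have $Q_t\ge7b\bar a$ whenever $Y_t\ge u_1$. Then*

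$$\Pr\Big(\max_{s\le t}Y_s>u_2\Big)\le(1+t)\,e^{b+u_1-u_2}.$$

*Proof.* By (A2), $\sum_jp_{ji}\le\ln2$ for every island $i$. Hence

$$\Pr(i\in I_{t+1}\mid\text{past})\ge\tfrac12\sum_{j\in I_t}p_{ji}\qquad\text{for } i\in[N]\setminus I_t. \tag{3}$$

Since islands change independently,

$$\mathbb E[e^{Y_{t+1}-Y_t}\mid\text{past}]\le\exp\big((e-1)b\bar a-(1-e^{-1})Q_t/2\big).$$

This is always at most $e^b$, and it is at most $1$ when $Q_t\ge7b\bar a$. Stop $Y$ when it exceeds $u_2$. Then $\mathbb Ee^{Y_t}$ starts at $1$ and grows by at most $e^{u_1+b}$ per step. Markov's inequality gives the claim. □

**Lemma 2.** *The profile $y$ of a policy with budget $b$ satisfies, for every $k$:*

*(a) $\sum_iy_i^k\le20b\bar a2^k$;*

*(b) $\hat f(y^k)\le20b\bar a$;*

*(c) $\sum_{i\in U}y_i^k\le\frac34\eta|U|$ for every hard set $U$.*

*Proof.* Let $S_k$ be the time at which the clock reaches $k$. It has mean $2^k-1$ and variance at most $4^k/3$. The sequence $\nu(t)=\gamma^t\Pr(K_t\le k)$ is nonincreasing and dominates $\mu_k$. Moreover,

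$$\sum_t\nu(t)\le2^{k+1},\qquad\sum_tt\,\nu(t)\le4^{k+1}.$$

For $k<m$ these bounds follow from $\nu(t)\le\Pr(S_{k+1}>t)$. For $k=m$ they follow from $T<2^{m+1}$.

By Jensen's inequality, $\mathbb E\gamma^{S_k}\ge\gamma^{T-1}\ge1/e$. So $M_k\ge e^{-1}/(T^{-1}+2^{-k})$ for $k<m$, and $M_m\ge T/e$. In both cases $M_k\ge2^k/5$. Thus the mean of $t$ under the weights $\mu_k/M_k$ is at most $20\cdot2^k$.

Let $C_t=[N]\setminus I_t$. Part (a) follows from $\mathbb E|C_t|\le b\bar at$.

For (b), reinfestations never outnumber clearances, by (A1). With (3), this gives $\sum_{s<t}\mathbb Ef(C_s)\le2b\bar at$ for all $t$. Since $\nu$ is nonincreasing, summation by parts yields

$$\frac1{M_k}\sum_t\mu_k(t)\,\mathbb Ef(C_t)\le\frac{2b\bar a}{M_k}\sum_t\nu(t)\le20b\bar a.$$

The left side is at least $\hat f(y^k)$, because the weighted average of $\Pr(i\in C_t,\ j\notin C_t)$ is at least $(y_i^k-y_j^k)^+$.

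For (c), apply Lemma 1 with $u_1=\eta|U|/4$ and $u_2=\eta|U|/2$. The weighted average of $\Pr(Y_t>u_2)$ is at most $21Te^{b-\eta n_0/4}=\eta/4$. So the weighted average of $\mathbb EY_t$ is at most $u_2+\eta|U|/4$. □

**Lemma 3.** *Suppose that every zone satisfies $|Z_k|\le40b\bar a2^k/\eta$ and $f(Z_k)\le40b\bar a/\eta$, and is ordered with width at most $W$. Put*

$$F=\frac{40mb\bar a}\eta+W,\qquad v=\frac{160mb\bar a}{\eta^2},\qquad\delta=\frac{1-\rho}2,$$

*and let*

$$B\ge\frac1\delta\Big(1+\frac{2F+v}{\underline a}+\ln\frac T\eta\Big). \tag{4}$$

*With probability at least $1-2\eta$, the zone ranking with $B$ crews manages every infested island of $Z_{K_{t+1}}$ at every step $t<\zeta$.*

*Proof.* Let $D_k=Z_1\cup\dots\cup Z_k$. A prefix of the ranking inside $D_m$ is the union of some $D_{k-1}$ with a prefix $P'$ of $Z_k$. We have $f(P')\le f(Z_k)+W$, and $f$ is subadditive over unions. So $f\le F$ on all these prefixes.

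Let $P_t$ consist of the first $\min(|D_m|,\lfloor v(t+1)\rfloor)$ islands. Since $|D_k|\le80b\bar a2^k/\eta$, we have $Z_k\subseteq P_{S_k-1}$ whenever $S_k\ge\eta2^{k-1}/m$. The time $S_k-S_{k-1}$ is geometric with mean $2^{k-1}$, so this condition fails with probability at most $\eta/m$. Hence, with probability at least $1-\eta$, we have $Z_{K_{t+1}}\subseteq P_t$ for all $t$.

Consider the auxiliary policy that fully manages all of $P_t$ at step $t$, regardless of budget. Under it, let $X_t=|I_t\cap P_t|$. Let $d_t=|P_t\setminus P_{t-1}|$, with $P_{-1}=\emptyset$.

Take $0<\lambda\le\delta$ and $\xi=e^\lambda-1\in[\lambda,2\lambda]$. By (A3), the infestation probabilities of the clean islands of $P_t$ sum to at most $F+\rho\sum_{j\in I_t\cap P_t}a_j$. Therefore

$$\mathbb E[e^{\lambda X_{t+1}}\mid\text{past}]\le e^{\lambda d_{t+1}+\xi F}\prod_{j\in I_t\cap P_t}(e^\lambda-a_j\xi)\,e^{\rho a_j\xi}.$$

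Since $e^{-\lambda}-\rho\ge\delta$, the logarithm of each factor in the product is at most

$$\lambda-a_j\xi(e^{-\lambda}-\rho)\le q\lambda,\qquad\text{where } q=1-\delta\underline a.$$

Iterate this bound backwards from $\lambda=\delta$ until reaching $X_0=d_0$. Any $n$ consecutive terms of $(d_t)$ sum to at most $vn+1$, so

$$\ln\mathbb Ee^{\delta X_t}\le\delta\sum_{n=0}^tq^n(d_{t-n}+2F)\le1+\frac{2F+v}{\underline a}.$$

By (4), $\Pr(X_t>B)\le\eta/T$. Since $\zeta$ is independent and $\mathbb E\zeta\le T$, with probability at least $1-\eta$ we have $X_t\le B$ for all $t<\zeta$.

On this event, compare the two policies in the coupling of Section 2.4. Suppose the ranking's infested set is contained in the auxiliary one at a time $t<\zeta$. Then the ranking sees at most $B$ infested islands in $P_t$, and manages them all. The inclusion therefore persists at time $t+1$. The lemma follows by induction. □

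**Lemma 4.** *For any zones and any target $A$:*

*(a) every policy $\pi$ satisfies $R_\pi(A)\ge|G|-\langle G,y(\pi)\rangle$;*

*(b) under the conditions of Lemma 3, the zone ranking $\sigma$ satisfies $R_\sigma(A)\le|G|+2\eta$.*

*Proof.* (a) Under any policy, if $I_t$ meets $A_t$ and $t<\zeta$, then $I_{t+1}$ meets $A_{t+1}$. So $J\in I_\tau$ implies that $I_\zeta$ meets $A$.

Condition on $\{\zeta\ge t,\ K_t=k\}$. This does not affect the law of $I_t$. As $\tau$ is the *latest* exit, the event $\{\tau=t,\ J=j\}$ depends only on $\zeta-t$, the clock from time $t$ on, and the draws at steps $t,t+1,\dots$. It is therefore independent of $I_t$. By memorylessness, its conditional probability $\psi(k,j)$ does not depend on $t$. Thus $G_j^k=M_k\psi(k,j)$, and

$$R_\pi(A)\ge\sum_{k,j}\psi(k,j)\sum_t\mu_k(t)\Pr{}_\pi(j\in I_t)=\sum_{k,j}G_j^k\big(1-y_j^k(\pi)\big).$$

(b) Suppose that the event of Lemma 3 holds and that there is no exit. Let $t<\zeta$ and $i\in I_{t+1}\cap A_{t+1}$. If $\Gamma_{i,t}$ meets $I_t$, then so does $A_t$. Otherwise $i\in I_t$ and its management did not succeed. Now $i$ is either the mainland or an island of $Z_{K_{t+1}}$, which is fully managed. In both cases $i$ is unmarked, so $i\in A_t\cap I_t$.

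Hence, if $I_\zeta$ meets $A$, then $A_0$ meets $I_0=[N]$. As $Z_0=\emptyset$, this would be an exit at time $0$, a contradiction. □

We can now prove Proposition 1. Take $\eta=\varepsilon/4$ and the zones of $y(\pi)$. By (1) and Lemma 2(a,b), they satisfy the size and cut conditions of Lemma 3.

By Lemma 2(c), no subset of a zone is hard. So every $U\subseteq Z_k$ with $|U|\ge n_0$ has a split $(C,U\setminus C)$ with $f_U(C)<7b\bar a$ and both parts of size at least $\eta|U|/4$. Place $C$ first and recurse, as in [9]. The depth is at most $1+(4/\eta)\ln N$.

A prefix divides at most one set at each depth. Every arc entering the prefix from the rest of the zone either belongs to the cut of such a set or lies inside the divided leaf. By (A3), that leaf contributes at most $n_0\bar a$. The width is therefore at most

$$W=7b\bar a\Big(1+\frac4\eta\ln N\Big)+n_0\bar a.$$

So (4) holds when the constant $C$ of Proposition 1 is large enough. The ranking does not depend on $A$, and Lemma 4 and (2) give

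$$R_\sigma(A)\le|G|+2\eta\le R_\pi(A)+4\eta.\qquad\square$$

## B PROOF OF PROPOSITION 2

Lemma 4 extends to a random target by averaging. Let $y^*$ be the profile of an optimal policy.

One simulation of the backward process takes $O(N^2T)$ expected operations and has at most $(m+1)N+1$ outcomes. Polynomially many simulations and repetitions of Cut thus ensure that, with probability $0.99$, all estimates and cuts meet their guarantees. Assume that they do.

Call a round *successful* if it stores a score of at most $R^*+6\eta$. We claim that every other round satisfies

$$\langle g,y^*-y\rangle\ge\eta/4. \tag{5}$$

- **Line 2.** By Lemma 2(a), the inner product is at least $\frac12\sum_iy_i^k\ge\eta/2$.
- **Line 3.** By convexity and Lemma 2(b), it is at least $(\hat f(y^k)-\hat f(y^{*k}))/\bar a\ge20b$.
- **Line 5.** By the guarantee of Cut, $U$ is hard. Since $y^k>\eta$ on $U$, Lemma 2(c) gives (5).
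- **Line 6.** Lemma 4(a) gives $\langle G,y^*\rangle\ge|G|-R^*>5\eta$, while $\langle G,y\rangle\le2\eta$ by (2). Replacing $G$ by $\hat G$ loses at most $\eta$.

In all cases $\|g\|_2\le2N$, where Line 3 uses (A3). Clipping does not increase the distance to $y^*$. So each unsuccessful round lowers $\|y-y^*\|_2^2$ by at least $\eta^2/(64N^2)$. This quantity starts at $mN$ or less, so some round is successful.

The zones of every stored ranking satisfy the size and cut conditions of Lemma 3. This follows from (1), since $\sum_iy_i^k\le\eta$ forces $Z_k=\emptyset$. As in Appendix A, their width is $O_\eta(\alpha b\bar a\log N)+n_0\bar a$. So (4) holds with $O(b\sqrt{\log N}\log NT)$ crews. By Lemma 4(b), the output has risk at most $|\hat G|+3\eta\le R^*+9\eta$. □

## C PROOF OF PROPOSITION 3

**The network.** Let $n=6^h$ and $w=bn$. A *layer* is a set of $w$ islands. Take a complete ternary tree of height $h$. Replace each vertex of height $k$ by a *corridor*, which is a directed path of $\ell_k=n6^k$ layers. For each parent and child, add an arc from the last layer of each corridor to the first layer of the other.

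A subtree of height $k$ has at most $2\ell_k$ layers, and is strongly connected if $k\ge1$. Take $n$ disjoint copies of the whole structure, so that $bn^4\le N\le2bn^4$.

Along each arc, every island of the first layer transmits to every island of the second with probability $p=a/(100nw)$. An arc thus has total weight $\phi=w^2p=ab/100$. Each island sends and receives weight at most $\Delta=a/(25n)$ along arcs.

Set $T=n^6/a$ and $p_{j0}=a/(Nn^5)$. Give all remaining pairs of distinct islands probability $(NT)^{-2}$. Then (A2) and (A3) hold with $\rho=1/n$. These remaining pairs transmit before $\zeta$ with probability at most $1/T$, so we may ignore them.

**A good policy.** To *sweep* a corridor, visit its layers in order, for $\lceil2n/a\rceil\le3n/a$ steps each. In a layer, each of the $b$ crews works through $n$ islands, staying on each until it has been clean once. By the Chernoff bound, a crew fails to finish with probability at most $e^{-n/4}$.

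To *clear* a tree vertex, sweep its corridor, clear its children in turn, and sweep its corridor again. At height $k$ this takes $t\le12\ell_kn/a$ steps. The policy clears the $n$ roots in turn, in at most $T_0=12n^4/a$ steps. With probability $1-o(1)$, all crews always finish.

Consider the clearing of one vertex. Suppose an island in layer $r$ of its corridor is reinfested after being found clean in the first sweep. By induction on $r$, there is then a chain of $r-1$ transmissions through layers $1,\dots,r$, at increasing steps since the sweep began. With $\ell=\ell_k$, the expected number of chains crossing the whole corridor during the clearing is at most

$$w^\ell p^{\ell-1}\binom t{\ell-1}\le w\Big(\frac{e\,wpt}{\ell-1}\Big)^{\ell-1}\le w2^{1-n}.$$

So, with probability $1-o(1)$, the last layer of every corridor stays clean from the end of its first sweep to the end of its second.

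On these events, clearing a vertex leaves its subtree clean, by induction on the height. Indeed, the subtrees of its children are cleared and receive no new infestation. The last layer of its parent, if any, is also clean. Hence nothing enters the corridor during the second sweep.

All islands are thus clean from time $T_0$ on. Since $\Pr(\zeta<T_0)\le12/n^2$ and $T_0\sum_jp_{j0}=12/n$, both risks are $o(1)$.

**Every ranking meets a large cut early.** For a prefix $P$, let $x_u$ be the fraction of layer $u$ that lies in $P$, and let $H(P)=\{u:x_u\ge1/2\}$. Then

$$f(P)=\phi\sum_{u\to u'}(1-x_u)x_{u'},$$

so each arc entering $H(P)$ contributes at least $\phi/4$.

Suppose that $H$ grows with the prefix until it contains a subtree of height $k\ge1$. We claim that, at some stage, at least $k$ arcs of this subtree enter $H$. The argument is that of Parsons [11]. For $k=1$, it follows from strong connectivity. For $k>1$, take stages $t_1\le t_2\le t_3$ at which the three child subtrees have at least $k-1$ entering arcs. At stage $t_2$, the set $H$ meets the first child subtree and does not contain the third. Removing the second child subtree leaves a strongly connected graph, which supplies one more arc.

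So there is a shortest prefix $P$ with $f(P)\ge\phi h/4$. Let $P^-$ be $P$ without its last island. By the claim, $H(P^-)$ contains no whole copy. Each copy that it meets therefore supplies an entering arc, so it meets fewer than $h$ copies. In the other copies, each layer $u$ contributes at least $\phi x_u/2$ to $f(P^-)$, so these copies hold at most $wh/2$ islands of $P^-$. Thus $|P|\le2hN/n=o(N)$. Also, $|P|\ge f(P)/\Delta\ge bhn/16$.

**The ranking does not pass this cut.** Apply Lemma 1 with budget $B\le bh/5600$, $U=P$, $u_1=|P|-bhn/32$ and $u_2=|P|-B$. Until $Y$ exceeds $u_2$, all crews work inside $P$, so every island outside $P$ stays infested. During that period, $Y_t\ge u_1$ implies

$$Q_t\ge f(P)-\frac{bhn}{32}\Delta\ge\frac{abh}{800}\ge7Ba.$$

Hence some island outside $P$ is managed before $\zeta$ with probability at most $Te^{2B-bhn/32}=o(1)$. The eradication risk is therefore $1-o(1)$.

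Finally, the time until an island outside $P$ first appears in $\Gamma_{0,t}$ has mean $O(n^5/a)=o(T)$. So the containment risk is also $1-o(1)$. □

## D PROOF OF PROPOSITION 4

Let $n$ be even, let all $a_i$ equal $a=n^{-2}$, and let $T=n^4$. The network has two identical components, and $N=2n+4$. Each component has a *gate* of two islands $u,u'$, with $p_{uu'}=p_{u'u}=1/2$, and $n$ *dependents* $i$, with $p_{ui}=1/2$. All other transmission probabilities are zero.

Let $\tau_k$ be the time at which gate $k$ would become clean if it were always fully managed, in the coupling of Section 2.4. Under any policy, this gate contains an infested island at all times before $\tau_k$.

A managed gate with both islands infested becomes clean in one step with probability $a^2$. It loses exactly one infestation with probability $2a(1-a)$. From there, after two steps on average, it becomes clean with probability $a$ and fully infested otherwise. So $a^2\tau_1$, $a^2\tau_2$ and $a^2\zeta$ converge to independent exponential variables with rates $3$, $3$ and $1$. In particular,

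$$\Pr(\tau_k>\zeta)\to\frac14,\qquad\Pr(\tau_1>\zeta\ge\tau_2)\to\frac14-\frac17=\frac3{28}.$$

Consider the policy that gives two crews to each component, and clears first the gate and then the dependents. The dependents take $O(n^3)=o(T)$ expected steps, so its risk tends to $1/4$.

Now consider any ranking. While its gate is infested, a clean dependent is reinfested within two steps with conditional probability at least $1/4$. So, with probability $1-o(1)$, no dependent of component $k$ stays clean for $n$ consecutive steps before $\min(\tau_k,\zeta)$. A window of $n$ steps contains two marks on dependents on average. So, with probability $1-o(1)$, no such window before $\zeta$ contains more than $\sqrt n$ of them. On these events, at most $\sqrt n$ dependents of component $k$ are clean at any time $t\le\zeta$ with $t<\tau_k$.

By symmetry, we may assume that $n/2$ dependents of component 1 are all ranked above $n/2$ dependents of component 2. If $\tau_1>\zeta$, then at least $n/2-\sqrt n\ge N/9$ of the former are infested at all times up to $\zeta$, for large $n$. The latter are then never managed. The risk of the ranking is thus at least

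$$\tfrac12\Pr(\tau_1>\zeta)+\tfrac12\Pr(\tau_2>\zeta)+\tfrac14\Pr(\tau_1>\zeta\ge\tau_2)-o(1)=\frac14+\frac3{112}-o(1).$$

Since $3/112>1/40$, the proposition follows. □
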